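\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Exact Cooperative Learning Control of Nonholonomic UGVs by Output Feedback over Directed Networks with Unbounded Communication Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output-feedback cooperative learning controller is developed for identical unicycle-type unmanned ground vehicles (UGVs) with unknown inertia, Coriolis and friction terms. We assume noise-free pose measurements, known bounds on the model, a one-sided Lipschitz condition on the dynamics, smooth references that have bounded velocity and keep moving, and bounded communication delays. Each vehicle transmits its neural network (NN) weights and one scalar, which decides how much its neighbors are influenced by those weights. With fixed gains, from every initial state and over every directed time-varying graph, the mean-square tracking error is at most sixteen times the square of the NN approximation error. If the NN can represent the dynamics, the tracking error converges to zero. A growing radial basis function network, finite at each time, achieves this for all $C^3$ dynamics. If, in addition, the reference velocities and accelerations are recurrent and the links of infinite total weight form a strongly connected graph, every vehicle learns the inverse dynamics exactly along the union of the reference orbits. No reciprocity of the links and no bound on the time between contacts is required. Linear weight consensus can fail under the same hypotheses.
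\end{abstract}

\section{Introduction}

A vehicle that tracks a recurrent trajectory under adaptive NN control can identify its dynamics along that trajectory \cite{WH}. Identical vehicles that exchange their weights can identify the dynamics along all of their trajectories together, while each stores a single NN \cite{CWHS,CHZ}. Dong, Stegagno, Yuan and Zeng \cite{Dong} developed this cooperative deterministic learning scheme for unicycles without velocity sensors, using a high-gain observer and radial basis function (RBF) networks. Their Theorems 1--3 assert that the tracking errors, the weight errors and the errors of the experience-based controller converge to small neighborhoods of zero. The inertia is known there, and the communication graph is fixed, undirected and connected.

The first obstacle to a stronger result is the graph. Closed-loop cooperative adaptation is known for time-varying bidirectional graphs that are jointly connected over bounded intervals \cite{CWHS,WS}, and gradient identifiers have been analyzed on fixed digraphs \cite{JPC}. For the simpler task of solving a linear equation, the results of \cite{MLM,SAH} need uniform joint strong connectivity or bidirectional links. Push-sum tolerates slowly growing gaps between contacts \cite{OPS}. When one-way contacts are separated by arbitrarily long gaps, linear averaging can fail even though every link is used infinitely often \cite{Moreau}.

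The second obstacle is the residual error. Global output-feedback tracking of a unicycle is available when the model is known \cite{DJP}, and global velocity observers can accommodate unknown disturbances \cite{RNNQ}. For uncertain models, the designs of \cite{HWWJ,Sho} confine the error to a small ball. Adaptive estimation in a reproducing kernel Hilbert space removes the approximation error of a fixed NN. The multi-agent method of \cite{Guo} does this for a directly measured field, and joins the local estimates by a partition of unity.

This paper addresses both obstacles with one controller. Every vehicle keeps a scalar \emph{progress index}, which measures how far its weight has provably moved toward the unknown ideal weight. A vehicle averages with a neighbor only when this increases its own index. The indices are then monotone and bounded, and this replaces the symmetry of the Laplacian in the analysis. Under the assumptions on the model and the references in Section~2, the contributions are as follows.
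\begin{enumerate}[label=\roman*)]
\item Tracking is global and needs only bounds on the inertia. It holds over every directed time-varying graph with bounded delays, with an error bound that involves neither the graph nor the number of vehicles. The error tends to zero when the dynamics are representable, which covers all $C^3$ dynamics for a growing RBF network (Theorem~\ref{T1}).
\item For representable dynamics and recurrent references, learning along the union of the orbits is exact as soon as the links of infinite total weight form a strongly connected graph (Theorem~\ref{T2}). This condition cannot be dropped for our law, and it does not suffice for linear consensus (Proposition~\ref{P1}).
\item For a fixed finite NN, recurrent references and uniform joint strong connectivity, the errors converge exponentially to a ball whose radius is proportional to the approximation error (Theorem~\ref{T3}).
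\item The learned NN can be frozen and used on any experienced orbit, with an ultimate error proportional to the learning error (Theorem~\ref{T4}).
\end{enumerate}
To our knowledge, neither the exact tracking in i) nor the connectivity condition in ii) has been obtained before for this problem.

Several ingredients are borrowed. The bounded kinematic law is of the type in \cite{JLN}, and its strict Lyapunov function is built by the methods of \cite{MM,MLP}. A velocity filter confined by a barrier appears in \cite{ZDQD}. Evaluating the regressor on the reference is due to \cite{SH}. The progress index adapts the averaging of quadratic bounds in \cite{BLS,DFR}, and related bounding spheres are exchanged in set-membership estimation \cite{WHCK}. Lemma~\ref{LAA} is a network analogue of the Amemiya--Ando theorem on products of projections \cite{AA}, and its induction is inspired by theirs.

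Section~2 gives the preliminaries and the problem. Section~3 contains the observer, the controller and the main results. Section~4 gives examples, and Section~5 concludes.

\medskip\noindent\textbf{Notations.} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the norm and inner product of a real Hilbert space, and $\rightharpoonup$ is weak convergence. We write $a_+=\max\{a,0\}$ and $e_1=(1,0)^T$. Differential relations hold almost everywhere. The vehicle index is omitted when a single vehicle is considered.

\section{Preliminaries and problem statement}

\subsection{Graph theory}

The communication among vehicles $1,\dots,n$ is described by measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$ and $\sum_j a_{ij}(t)\le1$. The last condition is a normalization that each receiver can impose. If $a_{ij}(t)>0$, vehicle $i$ has at time $t$ the message that vehicle $j$ sent at time $t_{ij}(t)$. The functions $t_{ij}$ are measurable and satisfy
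\[
(t-T_d)_+\le t_{ij}(t)\le t
\]
for some $T_d\ge1$, which the vehicles need not know. We call any such family $(a_{ij},t_{ij})$ a \emph{graph}.

The \emph{persistent graph} $\mathcal G_\infty$ has the directed edges $(i,j)$ with $\int_0^\infty a_{ij}=\infty$. A graph is \emph{uniformly jointly strongly connected} if there are $T_c,\alpha>0$ such that, for every $t$, the edges with $\int_t^{t+T_c}a_{ij}\ge\alpha$ form a strongly connected digraph. We will use the following standard comparison principle.

\begin{lemma}\label{Lmax}
Let $b_{ij}\ge0$ be bounded and measurable, and let $h\ge0$ be integrable. Let finitely many absolutely continuous scalar functions satisfy $\dot y_i\le\sum_j b_{ij}\,(y_j(t_{ij})-y_i)+h$ on $[t_0,t_1]$. Then, on this interval,
\[
y_i(t)\le m(t):=\max_j\max_{[(t_0-T_d)_+,\,t_0]}y_j+\int_{t_0}^t h .
\]
\end{lemma}

\begin{proof}
Suppose that $g=\max_i\max_{[t_0,t_1]}(y_i-m)>0$. Since $m$ is nondecreasing, $y_j(t_{ij}(t))\le m(t)+g$. Thus $o_i=g+m-y_i$ satisfies $\dot o_i\ge-(\sum_jb_{ij})o_i$ and $o_i(t_0)\ge g$. No $o_i$ can vanish, which contradicts the definition of $g$.
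\end{proof}

\subsection{RBF neural networks and recurrent trajectories}\label{Snn}

Fix $R>0$. The NN input is $X=(u,\dot u)$ in $\mathcal K=\{|u|\le R,\ |\dot u|\le R\}\subset\R^4$. The regressor takes values in a separable real Hilbert space $\mathcal F$, and a weight is a pair $W=(W_1,W_2)\in\mathcal F^2$. For $\Phi\in\mathcal F$ and $e\in\R^2$, we write $W^T\Phi=(\ip{W_1}{\Phi},\ip{W_2}{\Phi})^T$. The notation $\Phi e^T$ stands for the weight such that $\ip{W}{\Phi e^T}=e^TW^T\Phi$ for all $W$.

A \emph{network} consists of a Lipschitz map $S:\mathcal K\to\mathcal F$ and of the regressors $S_t:\mathcal K\to\mathcal F$ that are used at time $t$. We require that $(t,X)\mapsto S_t(X)$ be Lipschitz and that
\begin{equation}\label{St}
\max_{X\in\mathcal K}\|S_t(X)-S(X)\|=O\big((1+t)^{-2}\big).
\end{equation}
The network is \emph{fixed} if $S_t=S$. The Gaussian RBF networks of \cite{Dong} are fixed, with $\mathcal F=\R^N$. A learning gain $\Gamma$ can be included by multiplying the regressors by $\sqrt\Gamma$.

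Our second example is the \emph{growing RBF network}. Let
\[
\mathcal F=\R^2\oplus L^2(\R^2),\qquad S(u,\dot u)=\big(\dot u,\ c\mapsto e^{-|u-c|}\big).
\]
For an integer $m\ge1$, divide $[-m,m]^2$ into squares of side $m^{-2}$. Define $S_{m-1}$ by replacing $e^{-|u-c|}$ with its value at the center of the square containing $c$, and with zero outside $[-m,m]^2$. Interpolate linearly in $t$ between integers. For $|u|\le R$, the function $e^{-|u-c|}$ and its Lipschitz constants in $u$ and $c$ are bounded by $e^{R-|c|}$. This gives the Lipschitz property and \eqref{St}. On each bounded time interval the regressors span a finite-dimensional space, and $W^TS_t$ is a linear term plus a finite sum of RBFs.

The Fourier transform of $e^{-|c|}$ in the plane is a multiple of $(1+|\zeta|^2)^{-3/2}$. Convolution with this function therefore maps $L^2(\R^2)$ onto the Sobolev space of order three, which contains all compactly supported $C^3$ functions. Using a cutoff, we obtain the following fact.
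\begin{quote}
(F) Let $A$ be a $2\times2$ matrix, and let $H$ be $C^3$ near a compact subset of $\{|u|\le R\}$. Then some weight satisfies $W^TS(u,\dot u)=A\dot u+H(u)$ whenever $u$ is in that subset.
\end{quote}

As in \cite{WH}, a trajectory $X(t)$ with orbit closure $\Omega$ is \emph{recurrent} if, for every $\gamma>0$, there is $T$ such that every piece $X([t,t+T])$ is $\gamma$-dense in $\Omega$. Periodic and almost periodic trajectories are recurrent.

\subsection{Vehicle model and problem statement}

Vehicle $i$ has the measured pose $q_i=(x_i,y_i,\theta_i)^T\in\R^3$ and the unmeasured velocity $u_i=(v_i,\omega_i)^T$. After elimination of the constraint force, its model is \cite{Dong}
\begin{equation}\label{plant}
\dot q_i=J(\theta_i)u_i,\qquad M\dot u_i+H(u_i)=\tau_i,\qquad
J(\theta)=\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix}.
\end{equation}
Here $\tau_i$ is the transformed torque, $M$ is the constant symmetric inertia matrix, and $H(u)=\bar C(u)u+\bar F(u)$ collects the Coriolis and friction terms. Both $M$ and $H$ are unknown. Vehicle $i$ knows its own reference, which satisfies $\dot q_{ri}=J(\theta_{ri})u_{ri}$.

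\begin{assumption}\label{Aref}
Each $u_{ri}$ is $C^2$ with $|u_{ri}|,|\dot u_{ri}|,|\ddot u_{ri}|\le R$. There are $T_r,\mu>0$ such that $\int_t^{t+T_r}|u_{ri}|^2\ge\mu T_r$ for all $t\ge0$.
\end{assumption}

Let $X_i=(u_{ri},\dot u_{ri})$, let $\Omega_i$ be the closure of its orbit, and let $\Omega=\bigcup_i\Omega_i$. The integral condition is automatic if $X_i$ is recurrent and not identically zero. Choose any nominal inertia $M_0$, possibly zero. The function to be learned is the unknown part of the inverse dynamics,
\[
G(u,\dot u)=(M-M_0)\dot u+H(u).
\]
If $M$ is known, as in \cite{Dong}, the choice $M_0=M$ gives $G=H$.

\begin{assumption}\label{Amod}
There are positive constants $\underline m,\bar m,\ell,\bar h$ such that $\underline mI\le M\le\bar mI$ and $|G|\le\bar h$ on $\mathcal K$. The map $H$ is locally Lipschitz, is $\ell$-Lipschitz on the disc $B=\{|a|\le3R+4\}$, and satisfies
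\begin{equation}\label{onesided}
(u-a)^T\big(H(u)-H(a)\big)\ge-\ell|u-a|^2\qquad(u\in\R^2,\ a\in B).
\end{equation}
\end{assumption}

The Coriolis term satisfies \eqref{onesided}. Indeed, $\bar C(u)$ is skew-symmetric and linear in $u$, so its contribution to the left side is $(u-a)^T\bar C(u-a)a$. Wheel friction is a sum of terms $gF(g^Tu)$ with $g\in\R^2$. Such a term satisfies \eqref{onesided} whenever $F$ is locally Lipschitz and $\sigma F(\sigma)\ge0$, whatever its growth. To see this, use the Lipschitz bound on a large interval, and outside that interval use $(\sigma-\sigma')F(\sigma)\ge0$ and $|\sigma-\sigma'|\ge1$, where $\sigma'=g^Ta$. Remark~\ref{Rsemi} treats the case in which \eqref{onesided} fails.

For any comparison weight $W^*$, put
\[
\epsilon(t)=\max_{X\in\Omega}|W^{*T}S_t(X)-G(X)|.
\]
We call $G$ \emph{representable} if $W^{*T}S=G$ on $\Omega$ for some $W^*$. In that case $\epsilon(t)=O((1+t)^{-2})$. By (F), this holds for the growing RBF network whenever $H$ is $C^3$ near the closure of the set of reference velocities.

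We seek an output-feedback law that estimates the velocities, tracks the references, identifies $G$ on all of $\Omega$ in every vehicle, and allows the result to be reused. The numbers $R,T_r,\mu,\underline m,\bar m,\ell,\bar h$ are the \emph{design data}, and they are assumed known. The letters $c,C$ denote positive constants that depend only on these data. The constants $C_0,T_0$ may also depend on the observer gain $k$ and on a bound for the initial tracking errors and velocities. None of them depends on the network, on $n$ or on the graph.

\section{Main results}

\subsection{High-gain observer design}

Let $u_c$ be a known velocity command, specified below, and let $k\ge1$. The observer is
\begin{equation}\label{obs}
\dot z=J(\theta)u_c+2\eta,\quad z(0)=q(0),\qquad
\eta=k(q-z),\quad \xi=J(\theta)^T\eta,\quad \hat u=(\hat v,\hat\omega)^T=u_c+\xi .
\end{equation}
The torque will keep $|\eta|<1$. Define
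\[
w=u-u_c,\qquad s=u-\hat u=w-\xi,\qquad \eta^\perp=-\eta_1\sin\theta+\eta_2\cos\theta .
\]
Since $J^TJ=I$ and $|\xi|\le|\eta|$, differentiation gives
\begin{equation}\label{obserr}
\dot\eta=k(Jw-2\eta),\qquad
\dot\xi=k(s-\xi)+\omega\eta^\perp e_1,\qquad
\eta^T\dot\eta\le k(\xi^Ts-|\eta|^2).
\end{equation}
The observer is analyzed together with the controller, so no separation principle is needed.

\subsection{Controller design and tracking convergence analysis}

Let $(\tilde x,\tilde y)$ be the vector $(x-x_r,y-y_r)$ expressed in the body frame. Let $\tilde\theta=\theta-\theta_r$ and $\tilde q=(\tilde x,\tilde y,\tilde\theta)^T$, so that $|\tilde q|=|q-q_r|$. Then
\[
\dot{\tilde x}=\omega\tilde y+v-v_r\cos\tilde\theta,\qquad
\dot{\tilde y}=-\omega\tilde x+v_r\sin\tilde\theta,\qquad
\dot{\tilde\theta}=\omega-\omega_r .
\]
Define the bounded error $\rho$ and the command $u_c$ by
\begin{equation}\label{uc}
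\begin{gathered}
(\rho_1,\rho_2)=\frac{(\tilde x,\tilde y)}{\sqrt{1+\tilde x^2+\tilde y^2}},\qquad
\rho_3=\frac{\tilde\theta}{\sqrt{1+\tilde\theta^2}},\\
u_c=\begin{bmatrix}v_r\cos\tilde\theta-\rho_1\\ \omega_r-\rho_3-v_r\rho_2\varkappa(\tilde\theta)\end{bmatrix},\qquad
\varkappa(\phi)=\sqrt{1+\phi^2}\,\frac{\sin\phi}{\phi}.
\end{gathered}
\end{equation}
The function $\varkappa$ is smooth with bounded derivative, $|\varkappa|\le\sqrt2$, and $|\varkappa(\tilde\theta)-1|\le C|\rho_3|$. In particular $|u_c|\le3R+2$, and $|\hat u|\le3R+3$ while $|\eta|<1$. The function
\[
V_0=\sqrt{1+\tilde x^2+\tilde y^2}+\sqrt{1+\tilde\theta^2}-2
\]
satisfies $V_0/(1+V_0)\le|\rho|^2\le2V_0$.

\begin{lemma}\label{Lkin}
Let $\kappa=u_c-u_r$. Then $|\kappa|\le C|\rho|$ and $|\dot\kappa|+|\dot\rho|\le C(|\rho|+|w|)$. Moreover, there is a function $V_a(t,\tilde q)$ such that
\[
V_0\le V_a\le CV_0,\qquad \dot V_a\le-|\rho|^2+C|w|^2 .
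\]
\end{lemma}

\begin{proof}
Direct calculation gives $\dot V_0=-\rho_1^2-\rho_3^2+\rho_1w_1+\rho_3w_2$. Put $\nu=|\rho_1|+|\rho_3|+|w|$ and $g=\omega_r-v_r\rho_2$. Then $\omega=g+O(\nu)$, and the velocity of the position error in the ground frame is $O(\nu)$. The map $P\mapsto P/\sqrt{1+|P|^2}$ is $1$-Lipschitz and commutes with rotations. Also $\dot\rho_3=(1-\rho_3^2)^{3/2}\dot{\tilde\theta}$. Hence, globally,
\[
\dot\rho_1=g\rho_2+O(\nu),\qquad \dot\rho_2=O(\nu),\qquad \dot\rho_3=-v_r\rho_2+O(\nu).
\]
The bounds on $\kappa$, $\dot\kappa$ and $\dot\rho$ follow. The bounded function
\[
Q(t)=-\frac1{T_r}\int_t^{t+T_r}(t+T_r-t')\,|u_r(t')|^2dt'
\]
satisfies $\dot Q\le|u_r|^2-\mu$. Set $Y=3v_r\rho_2\rho_3-3g\rho_1\rho_2+Q\rho_2^2$. Since $|u_r|^2\le3v_r^2+3g^2$,
\[
\dot Y\le(-3v_r^2-3g^2+|u_r|^2-\mu)\rho_2^2+C(\nu|\rho_2|+\nu^2)\le-\tfrac\mu2\rho_2^2+C\nu^2 .
\]
As $|Y|\le CV_0$, we may take $V_a$ to be $2Y/\mu$ plus a sufficiently large multiple of $V_0$.
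\end{proof}

Let $\sat$ be the Euclidean projection onto the disc of radius $\bar h$. Given an estimate $\hat G(t)$ of $G(X(t))$, the torque is
\begin{equation}\label{tau}
\tau=M_0\dot u_r+\sat\hat G-\frac{k\bar m\,\xi}{1-|\eta|^2}.
\end{equation}
Put $d=\sat\hat G-G(X)$, so that $|d|\le2\bar h$. Equations \eqref{plant} and \eqref{obserr} give
\begin{equation}\label{serr}
M\dot s=d-\frac{k\bar m\,\xi}{1-|\eta|^2}-kM(s-\xi)-\big[H(u)-H(\hat u)\big]+\Lambda,
\end{equation}
where $\Lambda=H(u_r)-H(\hat u)-M\dot\kappa-\omega\eta^\perp Me_1$. While $|\eta|<1$, we have $|\omega||\eta|\le C|\eta|+|s|$, and therefore $|\Lambda|\le C(|\rho|+|s|+|\eta|)$. Define
\[
V_b=\tfrac12s^TMs-\tfrac{\bar m}2\log(1-|\eta|^2)\ \ge c(|s|^2+|\eta|^2),\qquad V=V_a+V_b .
\]

\begin{lemma}\label{Ldyn}
Let $k$ exceed a constant determined by the design data. For any signal $\hat G$, the following hold on the interval of existence:
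\begin{gather}
\dot V\le-\tfrac12|\rho|^2-\tfrac k2V_b+s^Td,\label{Vdot}\\
V_b(t)\le V_b(0)e^{-kt/2}+C/k^2,\qquad V\le C_0,\qquad V\le C/k^2\quad\text{for }t\ge T_0 .\label{Vbound}
\end{gather}
For $t\ge T_0$ we have $|\tilde q|\le1$, $|s|\le1$, $|\eta|\le\frac12$, and $V$ is comparable to $|\rho|^2+|s|^2+|\eta|^2$ with constants $c,C$.
\end{lemma}

\begin{proof}
The terms in $\xi^Ts/(1-|\eta|^2)$ from \eqref{obserr} and \eqref{serr} cancel. By \eqref{onesided} with $a=\hat u$,
\[
\dot V_b\le-ks^TMs+ks^TM\xi-\frac{k\bar m|\eta|^2}{1-|\eta|^2}+\ell|s|^2+s^T(d+\Lambda).
\]
Using $s^TM\xi\le\frac12s^TMs+\frac{\bar m}2|\eta|^2$ and $-\log(1-a)\le a/(1-a)$, we obtain
\[
\dot V_b\le-(k-C)V_b+C|s||\rho|+s^Td .
\]
Adding the inequality of Lemma~\ref{Lkin}, with $|w|^2\le CV_b$, proves \eqref{Vdot}.

Since $\rho$ and $d$ are bounded, we also have $\dot V_b\le-\frac k2V_b+C/k$. This is the first bound in \eqref{Vbound}. Next, $\dot V_a\le-cV_a/(1+V_a)+CV_b$. Thus $V_a$ grows by at most $C_0$ before $V_b$ falls below a multiple of $k^{-2}$. After that time, for large $k$, it decreases at a rate at least $k^{-2}$ whenever it exceeds a suitable multiple of $k^{-2}$. This proves \eqref{Vbound}, and the last statement follows for large $k$.
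\end{proof}

We now specify $\hat G$. Vehicle $i$ uses
\[
\Phi_i(t)=S_t(X_i(t)),\qquad \hat G_i=\hat W_i^T\Phi_i,\qquad \psi_i=\hat G_i-\sat\hat G_i .
\]
It transmits $\hat W_i$ and its progress index $p_i$. From the message of vehicle $j$ it forms
\begin{equation}\label{gate}
\begin{gathered}
\Delta_{ij}=\hat W_j(t_{ij})-\hat W_i,\qquad P_{ij}=p_j(t_{ij})-p_i,\qquad D_{ij}=\tfrac12\|\Delta_{ij}\|^2+e^{-t},\\
\chi_{ij}=\min\big\{1,\ (1+2P_{ij}/D_{ij})_+\big\},\qquad b_{ij}=\beta a_{ij}\chi_{ij},
\end{gathered}
\end{equation}
where $\beta>0$. We call $\chi_{ij}$ the \emph{gate}. The term $e^{-t}$ makes it locally Lipschitz. The updating law is
\begin{equation}\label{law}
\begin{aligned}
\hat W_i&=Z_i-\tfrac1k\Phi_i\xi_i^T,\\
\dot Z_i&=\tfrac1k\dot\Phi_i\xi_i^T-\Phi_i\big(\xi_i-\tfrac1k\hat\omega_i\eta_i^\perp e_1+\psi_i\big)^T+\sum_jb_{ij}\Delta_{ij},&Z_i(0)&=0,\\
\dot p_i&=\pi_i+\sum_jb_{ij}(P_{ij}+D_{ij}),\qquad \pi_i=\tfrac14\big(|\rho_i|^2+|\eta_i|^2+|\psi_i|^2\big),&p_i(0)&=0 .
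\end{aligned}
\end{equation}
No vehicle velocity appears in \eqref{law}, and $\dot\Phi_i$ is computed from the reference. By \eqref{obserr},
\begin{equation}\label{Wdot}
\dot{\hat W}_i=-\Phi_i(\sigma_i+\psi_i)^T+\sum_jb_{ij}\Delta_{ij},\qquad
\sigma_i=s_i+\tfrac1k(\omega_i-\hat\omega_i)\eta_i^\perp e_1 .
\end{equation}
In particular $|\sigma_i-s_i|\le|s_i||\eta_i|$ and $|\sigma_i|\le2|s_i|$.

The cases $P\le-D/2$, $-D/2<P<0$ and $P\ge0$ show that the gate satisfies
\[
\chi\,(P+D)\ge\max\{\chi D/2,\ P+D/2\}.
\]
Hence $p_i$ is nondecreasing, and
\begin{equation}\label{pdot}
\dot p_i\ge\pi_i+\tfrac14\sum_jb_{ij}\|\Delta_{ij}\|^2,\qquad
\dot p_i\ge\beta a_{ij}\big(P_{ij}+\tfrac14\|\Delta_{ij}\|^2\big)_+\quad\text{for each }j .
\end{equation}
For an arbitrary comparison weight $W^*$, define
\[
\tilde W_i=\hat W_i-W^*,\qquad f_i=\tilde W_i^T\Phi_i,\qquad U_i=V_i+\tfrac12\|\tilde W_i\|^2+p_i .
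\]

\begin{lemma}\label{LU}
There are $k_0,\beta_0>0$, depending only on the design data, such that for $k\ge k_0$ and $\beta\le\beta_0$,
\begin{equation}\label{Udot}
\dot U_i\le\sum_jb_{ij}\big(U_j(t_{ij})-U_i\big)+2\epsilon(t)^2+C_0e^{-t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon=W^{*T}\Phi-G(X)$, so that $f=d+\psi-\varepsilon$ and $|\varepsilon|\le\epsilon(t)$. Since $G(X)$ lies in the disc onto which $\sat$ projects, $d^T\psi\ge0$. Therefore
\begin{align*}
s^Td-f^T(\sigma+\psi)&=d^T(s-\sigma)-d^T\psi-(\psi-\varepsilon)^T(\sigma+\psi)\\
&\le2\bar h|s||\eta|+2|\sigma|^2-\tfrac12|\psi|^2+2|\varepsilon|^2
\le CV_b-\tfrac12|\psi|^2+2\epsilon^2 .
\end{align*}
Together with \eqref{Vdot}, this gives for large $k$
\[
\dot V-f^T(\sigma+\psi)+\pi\le-\tfrac14(|\rho|^2+V_b)+2\epsilon^2\le-\beta_0V+C_0e^{-t}+2\epsilon^2 .
\]
In the last step we chose $\beta_0\le1$ such that $\frac14(|\rho|^2+V_b)\ge\beta_0V$ for $t\ge T_0$, and we used $V\le C_0$ before $T_0$.

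The coupling terms contribute $b_{ij}\big(\ip{\tilde W_i}{\Delta_{ij}}+P_{ij}+D_{ij}\big)$ to $\dot U_i$. The polarization identity gives
\begin{align*}
\ip{\tilde W_i}{\Delta_{ij}}+P_{ij}+D_{ij}
&=\tfrac12\|\tilde W_j(t_{ij})\|^2-\tfrac12\|\tilde W_i\|^2+P_{ij}+e^{-t}\\
&\le U_j(t_{ij})-U_i+V_i+e^{-t}.
\end{align*}
Since $\sum_jb_{ij}\le\beta_0$, the term $V_i$ is absorbed by $-\beta_0V_i$.
\end{proof}

The index $p_i$ is driven by measured signals only. The next lemma shows that it also detects the unmeasured errors.

\begin{lemma}\label{Ldet}
Let $I\subset[T_0,\infty)$ be an interval with length in $[1,L]$, and let $A>0$ and $0<\delta\le1$. Suppose that on $I$ we have $V_i\le A^2$, $\|\tilde W_i\|\le A$ and $\epsilon(t)\le\delta A$, and that $p_i$ increases by at most $\delta^2A^2$. Then
\[
\sup_I\big(\sqrt{V_i}+|f_i|\big)+\int_I\|\dot{\hat W}_i\|\le K\delta^{1/8}A,
\]
where $K$ depends only on the design data, $k$, $L$ and the network.
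\end{lemma}

\begin{proof}
It suffices to treat an interval of length one. We use the following interpolation fact. Suppose that a function is $KA$-Lipschitz on $I$ and that its integral over every subinterval has norm at most $K\gamma^2A$, where $\gamma\le1$. Averaging over subintervals of length $\gamma$ shows that it is bounded by $2K\gamma A$.

Since $d^T\psi\ge0$, we have $|d|\le|d+\psi|=|f+\varepsilon|\le KA$. On $I$ we also have $u\in B$ and $|\eta|\le\frac12$. By Lemma~\ref{Lkin}, \eqref{obserr} and \eqref{serr}, the signals $\rho,\eta,s$ are $KA$-Lipschitz.

By \eqref{pdot}, $\int_I(|\rho|+|\eta|+|\psi|)\le K\delta A$, and so $|\rho|+|\eta|\le K\delta^{1/2}A$. The equation for $\dot\xi$ in \eqref{obserr} then bounds the integral of $s$ over every subinterval by $K\delta^{1/2}A$. Hence $|s|\le K\delta^{1/4}A$, which bounds $V$. Now \eqref{Wdot}, \eqref{pdot} and the Cauchy--Schwarz inequality give $\int_I\|\dot{\hat W}\|\le K\delta^{1/4}A$.

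Finally, \eqref{serr} bounds the integral of $d$, and thus of $f=d+\psi-\varepsilon$, over every subinterval by $K\delta^{1/4}A$. For a fixed $t_0\in I$, the function $\tilde W(t_0)^T\Phi(t)$ is $KA$-Lipschitz and differs from $f$ by at most $K\delta^{1/4}A$. A last interpolation gives $|f|\le K\delta^{1/8}A$.
\end{proof}

\begin{theorem}\label{T1}
Let Assumptions~\ref{Aref} and \ref{Amod} hold, and let $k\ge k_0$ and $0<\beta\le\beta_0$. Consider the vehicles \eqref{plant} with the observer \eqref{obs}, the controller \eqref{uc}, \eqref{tau} and the updating law \eqref{gate}, \eqref{law}. For every network, every graph and all initial poses and velocities, the following hold.
\begin{enumerate}[label=\roman*)]
\item There is a unique solution for all $t\ge0$. The velocities and torques are bounded, and $|\tilde q_i|+|u_i-\hat u_i|\le C/k$ for $t\ge T_0$.
\item For every weight $W^*$, every $i$ and every $t\ge0$,
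\begin{equation}\label{oracle}
\int_0^t|\tilde q_i|^2\le C_0+4\|W^*\|^2+16\int_0^t\epsilon^2 .
\end{equation}
\item If $G$ is representable, then all weights and progress indices are bounded, and
\[
\tilde q_i\to0,\qquad u_i-u_{ri}\to0,\qquad u_i-\hat u_i\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The closed loop is a delay equation whose right side is measurable in $t$. It is bounded and Lipschitz in the present and delayed states on bounded sets of times and states on which all $|\eta_i|$ stay away from $1$. The contraction argument gives a unique maximal solution, which can be continued as long as it stays in such a set. Lemmas~\ref{Lmax} and \ref{LU} give
\begin{equation}\label{Ubound}
U_i(t)\le C_0+\tfrac12\|W^*\|^2+2\int_0^t\epsilon^2 .
\end{equation}
With $W^*=0$, this bounds $\hat W_i$ and $p_i$ on bounded time intervals. Lemma~\ref{Ldyn} bounds $\tilde q_i$, $u_i$ and $(1-|\eta_i|^2)^{-1}$. The solution is therefore global, and i) follows from \eqref{Vbound}.

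For $t\ge T_0$ we have $|\tilde q_i|^2\le2|\rho_i|^2\le8\dot p_i$, and before $T_0$ the error is at most $C_0$. Since $p_i\le U_i$, inequality \eqref{Ubound} proves ii).

For iii), let $W^*$ represent $G$. Then $\epsilon$ is square integrable and tends to zero. By \eqref{Ubound} all $U_i$ are bounded, so each $p_i$ has a finite limit. Apply Lemma~\ref{Ldet} on $[t,t+1]$, with $A$ fixed and $\delta\to0$ as $t\to\infty$. We obtain
\begin{equation}\label{limits}
V_i(t)\to0,\qquad f_i(t)\to0,\qquad \int_t^{t+1}\|\dot{\hat W}_i\|\to0 .
\end{equation}
Since $u_i-u_{ri}=s_i+\xi_i+\kappa_i$, this proves iii).
\end{proof}

\begin{remark}
By \eqref{oracle} and \eqref{St},
\[
\limsup_{t\to\infty}\frac1t\int_0^t|\tilde q_i|^2\le16\,\inf_{W}\max_{\Omega}|W^TS-G|^2 .
\]
No excitation level enters this bound. For the growing RBF network its right side is zero even if $H$ is not $C^3$, because $H$ is a uniform limit of smooth maps on compact sets.
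\end{remark}

\begin{remark}\label{Rsemi}
If $H$ is only locally Lipschitz, all results remain valid for initial velocities in any prescribed bounded set, with gains that depend on that set. Indeed, enlarge $k_0$ so that $C/k^2\le1$ in \eqref{Vbound}. Then $|u_i|\le R'$, where $R'\ge3R+4$ depends only on that set and on $R,\underline m,\bar m$. Compose $H$ with the projection onto the disc of radius $R'$. The resulting map is globally Lipschitz and satisfies \eqref{onesided}. The solutions of the modified system stay in the disc, so they solve the original one.
\end{remark}

\subsection{Consensus convergence of NN weights}

Let $E_i\subset\mathcal F^2$ be the closed span of $\{S(X)e^T:X\in\Omega_i,\ e\in\R^2\}$. For a set $\mathcal N$ of vehicles, let $E_{\mathcal N}$ be the closure of $\sum_{i\in\mathcal N}E_i$, and let $E=E_{\{1,\dots,n\}}$. A weight produces zero output on $\Omega_i$ exactly when it is orthogonal to $E_i$.

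The limits \eqref{limits} say that the weights move more and more slowly. They could still travel far during a long communication gap, and in infinite dimensions no uniform excitation is available to prevent this. The following lemma excludes such motion in the weak topology.

\begin{lemma}\label{LAA}
Let $E_1,\dots,E_n$ be closed subspaces of a Hilbert space, and let $b_{ij}\ge0$ be bounded and measurable. Let $w_i$ be bounded, locally absolutely continuous functions on $[0,\infty)$ with
\[
\dot w_i=g_i+\sum_jb_{ij}\Delta_{ij},\qquad\Delta_{ij}=w_j(t_{ij})-w_i .
\]
Suppose that, for all $i,j$,
\begin{enumerate}[label=(\alph*)]
\item $\int_0^\infty\operatorname{dist}(g_i,E_i)<\infty$ and $\int_0^\infty b_{ij}\|\Delta_{ij}\|^2<\infty$;
\item $\int_t^{t+1}\|\dot w_i\|\to0$;
\item $\ip{w_i(t)}{\Psi}\to0$ for every $\Psi\in E_i$.
\end{enumerate}
Then every $w_i(t)$ converges weakly as $t\to\infty$.
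\end{lemma}

\begin{proof}
Consider sequences of compact intervals $I_m$ with $\min I_m\to\infty$. Call such a sequence \emph{calm} if the oscillation of $\ip{w_i}{\Psi}$ on $I_m$ tends to zero for all $i$ and all $\Psi$. It suffices to show that every sequence is calm. Each $\ip{w_i(t)}{\Psi}$ is then Cauchy, and $w_i$ is bounded.

For a sequence $(I_m)$, let $\mathcal B$ be the set of pairs $(i,j)$ for which $\int_{I_m}b_{ij}$ is unbounded in $m$. Suppose that some sequence is not calm, and choose one for which $\mathcal B$ has the least cardinality. Pass to a subsequence that is still not calm and along which each $\int_{I_m}b_{ij}$ is bounded or tends to infinity. By minimality, $\mathcal B$ is unchanged.

We claim that
\begin{equation}\label{claim}
w_i(t_m)-w_j(t_m)\rightharpoonup0\qquad\text{for all }(i,j)\in\mathcal B\text{ and all choices of }t_m\in I_m .
\end{equation}
For large $m$, choose an interval $I_m'\subset I_m$ that contains $t_m$ and satisfies $\int_{I_m'}b_{ij}=1$. The sequence $(I_m')$ has fewer unbounded pairs, so it is calm. By (a), there are $t_m'\in I_m'$ with $\|\Delta_{ij}(t_m')\|\to0$. By (b) and the bound on the delays, $\|w_i(t_m')-w_j(t_m')\|\to0$. Calmness of $(I_m')$ now gives \eqref{claim}.

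Let $\mathcal N$ be a connected component of the undirected graph on $\{1,\dots,n\}$ with edge set $\mathcal B$, and let $i\in\mathcal N$. By \eqref{claim} and (c), $\ip{w_i}{\Psi}\to0$ uniformly on $I_m$ for every $\Psi\in E_j$ with $j\in\mathcal N$. By boundedness, the same holds for every $\Psi\in E_{\mathcal N}$.

Now let $\Psi\perp E_{\mathcal N}$ be a unit vector, and put $y_i=\ip{w_i}{\Psi}$ for $i\in\mathcal N$. Then
\[
\dot y_i=\sum_{j\in\mathcal N}b_{ij}\big(y_j(t_{ij})-y_i\big)+h_i,
\]
where
\[
\int_{I_m}|h_i|\le\int_{I_m}\operatorname{dist}(g_i,E_i)
+\sum_{j\notin\mathcal N}\Big(\int_{I_m}b_{ij}\Big)^{1/2}\Big(\int_{I_m}b_{ij}\|\Delta_{ij}\|^2\Big)^{1/2}\to0 .
\]
Here we used that $(i,j)\notin\mathcal B$ for $j\notin\mathcal N$. By \eqref{claim} and (b), all values of all these $y_i$ on $[\min I_m-T_d,\min I_m]$ lie in an interval whose length tends to zero. Lemma~\ref{Lmax}, applied to $y_i$ and to $-y_i$, shows that the oscillation of $y_i$ on $I_m$ tends to zero.

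Every $\Psi$ is the sum of a vector in $E_{\mathcal N}$ and a vector orthogonal to it, and $\mathcal N$ was an arbitrary component. Thus $(I_m)$ is calm, a contradiction.
\end{proof}

\begin{theorem}\label{T2}
In the setting of Theorem~\ref{T1}, let $G$ be representable and let every $X_i$ be recurrent.
\begin{enumerate}[label=\roman*)]
\item For every graph, each $\hat W_i$ converges weakly to a limit $W_i^\infty$, and $\hat W_i^TS_t\to W_i^{\infty T}S$ uniformly on $\mathcal K$.
\item If $i$ and $j$ belong to the same strongly connected component of $\mathcal G_\infty$, then $W_i^\infty=W_j^\infty$ and $W_i^{\infty T}S=G$ on $\Omega_j$.
\end{enumerate}
In particular, if $\mathcal G_\infty$ is strongly connected, then for every vehicle $i$,
\begin{equation}\label{learn}
\lim_{t\to\infty}\ \max_{X\in\Omega}\big|\hat W_i(t)^TS_t(X)-G(X)\big|=0 .
\end{equation}
If the network is also fixed, the common limit is the weight of least norm that represents $G$ on $\Omega$.
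\end{theorem}

\begin{proof}
Let $W^*$ represent $G$. We apply Lemma~\ref{LAA} to $w_i=\tilde W_i$, with $g_i=-\Phi_i(\sigma_i+\psi_i)^T$. The signals $\sigma_i$ and $\psi_i$ are bounded, so \eqref{St} gives the first part of (a). The second part follows from \eqref{pdot} and the boundedness of $p_i$. Condition (b) is contained in \eqref{limits}.

To verify (c), fix $X\in\Omega_i$ and $\gamma>0$. By recurrence, there is $T$ such that every interval $[t,t+T]$ contains a time $t'$ with $|X_i(t')-X|\le\gamma$. By \eqref{limits} and \eqref{St},
\[
|\tilde W_i(t)^TS(X)|\le|f_i(t')|+O(\gamma)+o(1)=O(\gamma)+o(1)\qquad(t\to\infty).
\]
Hence $\tilde W_i(t)^TS(X)\to0$, and (c) follows by linearity and boundedness.

The lemma gives the weak limits. Bounded weak convergence is uniform on the compact set $S(\mathcal K)$, so i) follows from \eqref{St}. By (c), $W_i^{\infty T}S=G$ on $\Omega_i$.

Let $p_i^\infty=\lim p_i$. For every edge $(i,j)$ of $\mathcal G_\infty$ we claim that
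\begin{equation}\label{edge}
p_j^\infty-p_i^\infty+\tfrac14\|W_j^\infty-W_i^\infty\|^2\le0 .
\end{equation}
Indeed, $P_{ij}\to p_j^\infty-p_i^\infty$ and $\Delta_{ij}\rightharpoonup W_j^\infty-W_i^\infty$, and the norm is weakly lower semicontinuous. If \eqref{edge} failed, the second inequality in \eqref{pdot} would make $\dot p_i$ eventually larger than a positive multiple of $a_{ij}$. Then $p_i$ would be unbounded.

Sum \eqref{edge} along a closed directed walk. The indices cancel, so all weight limits on the walk coincide. This proves ii) and \eqref{learn}.

For a fixed network and $\Psi\perp E$, the functions $\ip{\hat W_i}{\Psi}$ start at zero and satisfy the averaging equation without forcing. By Lemma~\ref{Lmax} they vanish, so
\begin{equation}\label{inE}
\hat W_i(t)\in E\qquad\text{for all }t\ge0 .
\end{equation}
The limit therefore lies in $E$. Two weights that represent $G$ on $\Omega$ differ by an element of $E^\perp$, so the limit has the least norm.
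\end{proof}

We next consider a fixed finite network that only approximates $G$, which is the situation in \cite{Dong}. Projecting a comparison weight onto $E$ does not change its output on $\Omega$, so it is enough to consider $W^*\in E$.

\begin{theorem}\label{T3}
In the setting of Theorem~\ref{T1}, let the network be fixed with $\dim\mathcal F<\infty$. Let every $X_i$ be recurrent, and let the graph be uniformly jointly strongly connected. Then there are $K,\lambda>0$ with the following property. For every $W^*\in E$ and every initial state there is $K_0$ such that
\[
|\tilde q_i(t)|+|u_i(t)-\hat u_i(t)|+\|\hat W_i(t)-W^*\|\le K_0e^{-\lambda t}+K\epsilon\qquad(t\ge0),
\]
where $\epsilon=\max_\Omega|W^{*T}S-G|$. The constants $K,\lambda$ may depend on the network, the references, the graph and the gains.
\end{theorem}

\begin{proof}
The map $W\mapsto\max_\Omega|W^TS|$ is a norm on the finite-dimensional space $E$. By recurrence and the Lipschitz property of $S$, there is $T_e\ge T_d$ such that
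\begin{equation}\label{exc}
\|W\|\le K\max_j\max_{t'\in[t,t+T_e]}|W^TS(X_j(t'))|\qquad(W\in E,\ t\ge0).
\end{equation}
Let $L=T_e+n(T_c+T_d)$ and $\underline p=\min_ip_i$. For $t\ge T_0$, define
\[
\mathcal E(t)=\max_i\max_{[t,t+T_d]}U_i-\underline p(t),\qquad
\Xi=2(L+T_d)\epsilon^2+C_0e^{-t},\qquad
\Theta=\underline p(t+L)-\underline p(t),
\]
and put $A^2=2(\mathcal E(t)+\Xi)$. By Lemmas~\ref{Lmax} and \ref{LU}, $U_i\le\underline p(t)+A^2/2$ on $[t,t+L+T_d]$. On this interval we therefore have $V_i\le A^2$ and $\|\tilde W_i\|\le A$. It also follows that
\begin{equation}\label{Estep}
\mathcal E(t+L)\le\mathcal E(t)+\Xi-\Theta .
\end{equation}

Suppose that $\Theta+\Xi\le\delta^2A^2$ for a small $\delta>0$. Then $\epsilon\le\delta A$. Put $t_m=t+L-m(T_c+T_d)$. We construct distinct vehicles $i_0,\dots,i_{n-1}$ such that
\begin{equation}\label{tree}
p_{i_m}(t_m)-\underline p(t)\le K\delta^2A^2,\qquad
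\|\hat W_{i_m}(t)-\hat W_{i_0}(t)\|\le K\delta^{1/8}A .
\end{equation}
Let $i_0$ minimize $p_i(t+L)$. Suppose that $i_0,\dots,i_m$ have been chosen and $m<n-1$. There is an edge $(i,j)$, with $i$ chosen and $j$ not chosen, such that $\int_{t_m-T_c}^{t_m}a_{ij}\ge\alpha$. By monotonicity, $p_i$ lies between $\underline p(t)$ and $\underline p(t)+K\delta^2A^2$ on $[t,t_m]$. The second inequality in \eqref{pdot} then gives a time $t'\in[t_m-T_c,t_m]$ such that, with $t''=t_{ij}(t')\ge t_{m+1}$,
\[
\big(p_j(t'')-\underline p(t)\big)+\tfrac14\|\hat W_j(t'')-\hat W_i(t')\|^2\le K\delta^2A^2 .
\]
Both terms on the left are nonnegative. Apply Lemma~\ref{Ldet} to vehicle $i$ on $[t,t']$ and to vehicle $j$ on $[t,t'']$, with $\delta$ replaced by a constant multiple. Both weights move by at most $K\delta^{1/8}A$. Thus \eqref{tree} holds with $i_{m+1}=j$.

Since $t_{n-1}\ge t+T_e$, Lemma~\ref{Ldet} and \eqref{tree} give, for every $j$,
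\[
\sqrt{V_j}+|f_j|+\|\hat W_j-\hat W_{i_0}(t)\|\le K\delta^{1/8}A\qquad\text{on }[t,t+T_e].
\]
By \eqref{inE} and \eqref{exc}, $\|\tilde W_{i_0}(t)\|\le K\delta^{1/8}A$. Combining these bounds with \eqref{tree}, we obtain $\mathcal E(t)\le K\delta^{1/4}A^2$. Hence $A^2\le2(K\delta^{1/4}+\delta^2)A^2$. This is impossible for a sufficiently small $\delta=\delta_0<\frac12$, which does not depend on $t$, on $W^*$ or on the initial state.

We conclude that $\Theta+\Xi>\delta_0^2A^2\ge2\delta_0^2\mathcal E(t)$. By \eqref{Estep},
\[
\mathcal E(t+L)\le(1-2\delta_0^2)\,\mathcal E(t)+2\Xi .
\]
Iterate this inequality, and use \eqref{Ubound} on $[0,T_0+L+T_d]$. Since $V_i+\frac12\|\tilde W_i\|^2\le\mathcal E$, the theorem follows.
\end{proof}

\subsection{Experience-based trajectory tracking control}

After learning, a vehicle stores the function $\bar G=\hat W_i(t^*)^TS_{t^*}$ for some time $t^*$, or the limit $\bar G=W_i^{\infty T}S$. It then uses \eqref{obs}, \eqref{uc} and \eqref{tau} with $\hat G=\bar G(u_r,\dot u_r)$, without adaptation or communication.

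\begin{theorem}\label{T4}
Let Assumption~\ref{Amod} hold and let $k\ge k_0$. Let the new reference satisfy Assumption~\ref{Aref}, with $(u_r,\dot u_r)\in\Omega$ at all times. Put $\bar\epsilon=\max_\Omega|\bar G-G|$. From every initial state, the experience-based controller gives
\[
|\tilde q(t)|+|u(t)-\hat u(t)|\le C_0e^{-ct}+C\bar\epsilon .
\]
Under the hypotheses of Theorem~\ref{T2}, with $\mathcal G_\infty$ strongly connected, $\bar\epsilon\to0$ as $t^*\to\infty$. The limit NN has $\bar\epsilon=0$, so its tracking error converges exponentially to zero.
\end{theorem}

\begin{proof}
Lemma~\ref{Ldyn} bounds the state and keeps $|\eta|$ away from $1$, so the solution is global. The projection $\sat$ is nonexpansive and fixes $G(X)$, and therefore $|d|\le\bar\epsilon$. By \eqref{Vdot} and Young's inequality, $\dot V\le-cV+C\bar\epsilon^2$ for $t\ge T_0$. Before $T_0$ we have $V\le C_0$. This proves the estimate, and the last statements follow from Theorem~\ref{T2}.
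\end{proof}

\section{Illustrative examples}

The examples in this section are analytical. No numerical simulation is reported.

\subsection{Four vehicles on elliptic references}

In the example of \cite{Dong}, four vehicles follow ellipses, and the friction is
\[
\bar F(u)=\big(0.1mv+0.05mv^2,\ \ 0.2I\omega+0.1I\omega^2\big)^T .
\]
The signals $X_i$ are periodic and $H$ is a polynomial. The quadratic terms supply energy in reverse motion, so Remark~\ref{Rsemi} is the applicable statement. With the $25$ Gaussian neurons and the ring graph of \cite{Dong}, Theorem~\ref{T3} gives exponential convergence to a ball whose radius is proportional to the approximation error.

With the growing RBF network, Theorems~\ref{T1} and \ref{T2} give zero limiting errors in tracking and learning, even when the inertia is unknown. This remains true if the ring is directed and its links are switched on one at a time, for one second each and infinitely often, with arbitrary pauses in between.

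If $v^2$ and $\omega^2$ are replaced by the dissipative terms $v|v|$ and $\omega|\omega|$, then \eqref{onesided} holds. The map $H$ is still smooth near the reference velocities, which are positive. The conclusions then hold for all initial states with one choice of gains.

\subsection{The roles of the connectivity condition and of the gate}

Take a fixed network for which $G$ is representable, and let $W^*\in E$ be the representing weight. Suppose that $W^*\notin E_{\mathcal N}$ for some set $\mathcal N$ of vehicles, so that the other vehicles have something to teach to $\mathcal N$.

For instance, let $M_0=M$ and $H(u)=\bar C(u)u$ with $\bar C\not\equiv0$. Let vehicles $2$ and $3$ drive straight at the same constant speed, and let vehicle $1$ drive on a circle at constant speed. Then $G(X_2)=0\ne G(X_1)$. Any fixed network with $S(X_1)$ and $S(X_2)$ linearly independent represents $G$, and $W^*\notin E_{\{2,3\}}$.

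\begin{proposition}\label{P1}
In this situation, fix the initial state and let the hypotheses of Theorem~\ref{T2} hold.
\begin{enumerate}[label=\roman*)]
\item Suppose that $\mathcal G_\infty$ has no edge $(i,j)$ with $i\in\mathcal N$ and $j\notin\mathcal N$. For all large $t_0$, the law \eqref{law} with the weights $a_{ij}(t+t_0)$ violates \eqref{learn} for every $i\in\mathcal N$.
\item Let $n=3$ and $\mathcal N=\{2,3\}$, and replace the gate by $\chi_{ij}\equiv1$, which is the linear coupling used in \cite{Dong}. There is a graph without delays for which $\mathcal G_\infty$ is strongly connected and vehicle $3$ violates \eqref{learn}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Psi\in E$ be the unit vector along the component of $W^*$ orthogonal to $E_{\mathcal N}$. Put $y_i=\ip{\hat W_i}{\Psi}$ and $y^*=\ip{W^*}{\Psi}>0$. For $i\in\mathcal N$, \eqref{Wdot} gives
\[
\dot y_i=\sum_jb_{ij}\big(y_j(t_{ij})-y_i\big),\qquad y_i(0)=0 .
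\]
By \eqref{Ubound}, all weights are bounded in norm by a number $\bar w$ that does not depend on the graph. This is also true when $\chi_{ij}\equiv1$, because the proof of Lemma~\ref{LU} then applies to $V_i+\frac12\|\tilde W_i\|^2$. Property \eqref{learn} for vehicle $i$ would imply $y_i\to y^*$.

In case i), Lemma~\ref{Lmax} gives, for $i\in\mathcal N$,
\[
|y_i|\le2\beta\bar w\sum_{l\in\mathcal N,\ j\notin\mathcal N}\int_{t_0}^\infty a_{lj} .
\]
The right side is less than $y^*/2$ for large $t_0$.

For ii), we adapt the switching pattern behind the counterexample in \cite{Moreau}. Round $m$ has three phases. First $a_{23}=1$ for a time $L_m$. Then $a_{32}=1$ for one unit of time. Finally $a_{12}=a_{21}=1$ for one unit of time. All other weights are zero, and $\mathcal G_\infty$ is strongly connected.

After the first phase, $|y_2-y_3|\le2\bar we^{-\beta L_m}$. The value $y_3$ changes only in the second phase, and by at most this amount. Choose $L_m$ such that $2\bar w\sum_me^{-\beta L_m}<y^*/2$. Then $|y_3|<y^*/2$ at all times.
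\end{proof}

\section{Conclusion}

One additional transmitted scalar makes cooperative learning control of unicycles stable over every directed time-varying graph with bounded delays. Under Assumptions~\ref{Aref} and \ref{Amod}, the controller is global, uses pose measurements only, and needs only bounds on the inertia. For representable dynamics, the tracking error tends to zero on every graph. With recurrent references and a strongly connected persistent graph, every vehicle also learns the inverse dynamics exactly on the union of the reference orbits.

The results have the following limits. Measurement noise and actuator limits are not treated. Exact learning of general $C^3$ dynamics uses a network whose size grows with time, and no convergence rate is claimed in Theorem~\ref{T2}. When the inertia is unknown, the function identified is $G$ on $\Omega$, which need not determine $M$ and $H$ separately.

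\begin{thebibliography}{99}\small

\bibitem{AA} I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, \emph{Acta Sci. Math. (Szeged)} 26 (1965).

\bibitem{BLS} S. Bubeck, Y. T. Lee and M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187.

\bibitem{CHZ} W. Chen, S. Hua and H. Zhang, Consensus-based distributed cooperative learning from closed-loop neural control systems, \emph{IEEE Trans. Neural Netw. Learn. Syst.} 26 (2015).

\bibitem{CWHS} W. Chen, C. Wen, S. Hua and C. Sun, Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus, \emph{IEEE Trans. Automat. Control} 59 (2014).

\bibitem{DJP} K. D. Do, Z.-P. Jiang and J. Pan, A global output-feedback controller for simultaneous tracking and stabilization of unicycle-type mobile robots, \emph{IEEE Trans. Robot. Automat.} 20 (2004).

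\bibitem{Dong} X. Dong, P. Stegagno, C. Yuan and W. Zeng, Cooperative adaptive learning control for a group of nonholonomic UGVs by output feedback, arXiv:2002.10059.

\bibitem{DFR} D. Drusvyatskiy, M. Fazel and S. Roy, An optimal first order method based on optimal quadratic averaging, arXiv:1604.06543.

\bibitem{Guo} J. Guo, M. E. Kepler, S. T. Paruchuri, H. Wang, A. J. Kurdila and D. J. Stilwell, Strictly decentralized adaptive estimation of external fields using reproducing kernels, arXiv:2103.12721.

\bibitem{HWWJ} J. Huang, C. Wen, W. Wang and Z.-P. Jiang, Adaptive output feedback tracking control of a nonholonomic mobile robot, \emph{Automatica} 50 (2014).

\bibitem{JPC} M. U. Javed, J. I. Poveda and X. Chen, Excitation conditions for uniform exponential stability of the cooperative gradient algorithm over weakly connected digraphs, \emph{IEEE Control Syst. Lett.} 6 (2022).

\bibitem{JLN} Z.-P. Jiang, E. Lefeber and H. Nijmeijer, Saturated stabilization and tracking of a nonholonomic mobile robot, \emph{Systems Control Lett.} 42 (2001).

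\bibitem{MLP} M. Maghenem, A. Lor\'ia and E. Panteley, Formation-tracking control of autonomous vehicles under relaxed persistency of excitation conditions, \emph{IEEE Trans. Control Syst. Technol.} 26 (2018).

\bibitem{MM} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}, Springer, 2009.

\bibitem{Moreau} L. Moreau, Stability of multiagent systems with time-dependent communication links, \emph{IEEE Trans. Automat. Control} 50 (2005).

\bibitem{MLM} S. Mou, J. Liu and A. S. Morse, A distributed algorithm for solving a linear algebraic equation, arXiv:1503.00808.

\bibitem{OPS} A. Olshevsky, I. Ch. Paschalidis and A. Spiridonoff, Fully asynchronous push-sum with growing intercommunication intervals, arXiv:1802.08634.

\bibitem{RNNQ} J. G. Romero, D. Navarro-Alarc\'on, E. Nu\~no and H. Que, A globally convergent adaptive velocity observer for nonholonomic mobile robots affected by unknown disturbances, \emph{IEEE Control Syst. Lett.} 7 (2023).

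\bibitem{SH} N. Sadegh and R. Horowitz, Stability and robustness analysis of a class of adaptive controllers for robotic manipulators, \emph{Int. J. Robot. Res.} 9 (1990).

\bibitem{SAH} G. Shi, B. D. O. Anderson and U. Helmke, Network flows that solve linear equations, arXiv:1510.05176.

\bibitem{Sho} K. Shojaei, Saturated output feedback control of uncertain nonholonomic wheeled mobile robots, \emph{Robotica} 33 (2015).

\bibitem{WH} C. Wang and D. J. Hill, Learning from neural control, \emph{IEEE Trans. Neural Netw.} 17 (2006); and \emph{Deterministic Learning Theory for Identification, Recognition, and Control}, CRC Press, 2009.

\bibitem{WS} P. M. Wensing and J.-J. Slotine, Cooperative adaptive control for cloud-based robotics, arXiv:1709.07112.

\bibitem{WHCK} S. Werner, Y.-F. Huang, M. L. R. de Campos and V. Koivunen, Distributed parameter estimation with selective cooperation, \emph{Proc. IEEE ICASSP}, 2009.

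\bibitem{ZDQD} F. Zhang, D. M. Dawson, M. S. de Queiroz and W. E. Dixon, Global adaptive output feedback tracking control of robot manipulators, \emph{IEEE Trans. Automat. Control} 45 (2000).

\end{thebibliography}

\end{document}
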